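\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Overlap between Encodings of Similar Vectors:\\ Tight Bounds for All Compressors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Collaborative compression rests on the premise that similar vectors have similar encodings. We determine how far any compressor, in any dimension, can make this true. Two clients hold standard Gaussian vectors with correlation $\cos\theta$, and each encodes its vector at rate $R$. For all $R$ and $\theta$, we find, up to universal constant factors, the least information that the second encoding must add to the first. For fixed $R$ and small $\theta$ it is $\Theta(\theta\sqrt{\log(1/\theta)})$ per coordinate. This gives the high-correlation behavior, at equal rates, of two-sided testing against independence (also called information-theoretic biclustering), a problem that goes back to Han, 1987. Both standard bounds for that problem have the wrong order. Han's inner bound and each of its fixed-length multi-letter extensions give $\Theta(\theta\log(1/\theta))$, and the single-letter outer bound gives $O(\theta)$. Finite alphabets behave differently: there we find the exact leading constant, and scalar quantization attains it. The main tool in the Gaussian case is a new dimension-free entropy inequality.
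\end{abstract}

\section{Introduction}

We study how much information the encodings of two similar vectors can have in common. Two clients hold $X,Y\in\R^d$ and compress them, without talking to each other, to encodings $U$ and $V$ meant for a server. Our main model is
\begin{align}\label{eq:model}
Y=X\cos\theta+Z\sin\theta,\qquad X,Z\sim\cN(0,\mathbb{I}_d)\text{ independent},\qquad 0<\theta\le\pi/2 .
\end{align}
The dissimilarity of the two vectors is $\Delta\triangleq\E\norm{X-Y}^2/\E\norm{X}^2=\Theta(\theta^2)$.

The question arises in distributed mean estimation (DME). Vardhan and Mazumdar~\cite{vm} observe that clients with close vectors send nearly the same encoding, which wastes communication. In their HadamardMultiDim and SparseReg compressors each client sends a different piece of its encoding, and the server splices the pieces together. The resulting error terms, $\Delta_{\rm Hadamard}$ and $\Delta_{\rm reg}$, measure the disagreement between the \emph{encodings}, so they depend on the quantizer. One would like a quantizer whose encodings differ no more than the vectors do. How close can one get?

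Counting differing symbols depends on how the encodings are labeled, so we use entropy instead. Suppose that $U$ and $V$ are functions of $X$ and $Y$, each of entropy $Rd$. Sending them separately costs $2Rd$. With joint decoding over many independent instances, the cost per instance drops to $H(U,V)=2Rd-I(U;V)$~\cite{sw}. Thus $I(U;V)$ is exactly the communication wasted by independent compression, and $Rd-I(U;V)=H(V|U)$ is the cost of the second client. To cover randomized compressors as well, define
\begin{align}\label{eq:def}
\mu_d(R)\triangleq\frac1d\sup\Big\{I(U;V|Q)\;:\;I(U;X|Q)\le Rd,\ \ I(V;Y|Q)\le Rd\Big\}.
\end{align}
Here $Q$ is a finite-valued shared seed independent of $(X,Y)$. The encodings $U$ and $V$ are produced from $(X,Q)$ and $(Y,Q)$ with independent private randomness. The cost of the second client, in dimension $d$ and in the best dimension, is
\[
\cL_d(R)\triangleq R-\mu_d(R),\qquad \cL(R)\triangleq\inf_{d\ge1}\cL_d(R).
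\]

The quantity $\sup_d\mu_d$ has a long history. It is the multi-letter formula for the best error exponent in testing against independence when both observations are compressed~\cite{han}. The same formula governs pattern recognition from compressed data~\cite{wo} and biclustering~\cite{ppm}. These equivalences are proved for finite alphabets in~\cite{ppm}, and none of our proofs uses them. The first term $\mu_1$ is Han's inner bound, and $\mu_d$ is its $d$-letter extension. Evaluating the supremum is open in general.

For Gaussian vectors and fixed $R$, the entropy power inequality gives $\cL=\Omega(\Delta)$, and scalar quantization gives $\cL=O(\sqrt\Delta\log(1/\Delta))$. We show that the true order is $\sqrt{\Delta\log(1/\Delta)}$.

\paragraph{Notation.} Logarithms are natural unless a base is shown, and $\norm{\cdot}$ is the Euclidean norm. Total variation distance $\TV$ takes values in $[0,1]$. A \emph{compressor} is a Markov kernel from inputs to encodings. Separate runs of a compressor use independent randomness. In lower bounds we assume that encodings take finitely many values. This loses nothing in~\eqref{eq:def}: finite quantizations of $U$ and $V$ satisfy the constraints and approximate the objective.

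\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Source & Quantity & Cost of the second client & Reference\\
\midrule
Gaussian & Single-letter outer bound~\cite{wo,ppm} & $O(\theta)$ & Remark~\ref{rem:outer}\\
Gaussian & Optimum $\cL$ & $\Theta\big(\theta\sqrt{\log(1/\theta)}\big)$ & Theorem~\ref{thm:main}\\
Gaussian & Inner bound $\cL_d$~\cite{han}, any fixed $d$ & $\Theta\big(\theta\log(1/\theta)\big)$ & Theorem~\ref{thm:fixed}\\
Finite alphabet & Both $\cL$ and $\cL_1$ & $(K(R)+o(1))\,\delta\log(1/\delta)$ & Theorem~\ref{thm:finite}\\
\bottomrule
\end{tabular}
\caption{\small Results for a fixed rate $R$ as the dissimilarity tends to zero. The noise level $\delta$ and the explicit function $K$ are defined in Section~\ref{sec:finite}.}
\label{tab:results}
\end{table}

\paragraph{Our contributions.} Table~\ref{tab:results} summarizes the results.
\begin{enumerate}
\item \textbf{(An entropy inequality)} For every function of a Gaussian vector, we prove a dimension-free lower bound on the product of two conditional entropies (Theorem~\ref{thm:product}). It implies that encodings differ by at least order $\sqrt\Delta$ of their entropy.
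\item \textbf{(Optimal dependence on $\theta$)} We determine $\cL(R)$ up to universal constants for every $R$ and $\theta$ (Theorem~\ref{thm:main}). This is our main result. The lower bound holds for all compressors. The matching scheme quantizes blocks of about $\log(1/\theta)$ coordinates.
\item \textbf{(No fixed number of letters suffices)} For every fixed $d$, the ratio $\cL_d/\cL$ tends to infinity as $\theta\to0$ (Theorem~\ref{thm:fixed}). So even for a jointly Gaussian pair, no fixed-length extension of Han's bound is tight at all correlations, whatever auxiliary variables it uses.
\item \textbf{(Finite alphabets)} For every finite source under a small perturbation, we find the leading term of $\cL(R)$ with its exact constant (Theorem~\ref{thm:finite}).
\end{enumerate}

\paragraph{Organization.} Related works are discussed next. Section~\ref{sec:product} presents the entropy inequality. Section~\ref{sec:main} contains the main theorem, the matching scheme and the comparison with earlier bounds. Section~\ref{sec:finite} treats finite alphabets. Proofs are in the appendices.

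\subsection{Related Works}

\textbf{Collaborative compressors.} DME under a communication budget was formulated in~\cite{suresh17}. Similarity between clients has been exploited through lattice quantizers~\cite{davies}, side information~\cite{mayekar}, correlated rounding~\cite{suresh22} and splicing~\cite{vm}. These works bound the estimation error, while we bound the overlap between the encodings. Wen and Gohari~\cite{wg} study a combinatorial notion of stability for lossless encoders.

\textbf{Two-sided compression.} The case in which only one vector is compressed was solved by Ahlswede and Csisz\'ar~\cite{ac}. For the two-sided problem, the standard inner bound is Han's~\cite{han}, and the standard outer bound is due to Westover and O'Sullivan~\cite{wo}; see also~\cite{ppm}. Dikshtein, Ordentlich and Shamai~\cite{dos} study the single-letter problem. They show that Gaussian test channels are not always optimal for Gaussian sources. In distributed coding of discrete sources, Wagner, Kelly and Altu\u{g}~\cite{wka} and Shirani and Pradhan~\cite{sp} showed that single-letter schemes can be suboptimal when the sources nearly share a component. The idea that finite blocks preserve correlation better than very long ones is from~\cite{sp}, and our scheme follows it. To our knowledge, no matching converse was known in the Gaussian case.

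\textbf{Noise stability.} Gaussian isoperimetry controls the \emph{probability} that two encodings differ~\cite{borell,ledoux}; see~\cite{bm} for correlated bits. That probability saturates when the entropy is large, so it does not determine $\cL$. We borrow subadditivity under rotations from Kindler and O'Donnell~\cite{ko}, and the use of partitions with small surface area for stable rounding from~\cite{korw}. We also use the representation of information along a Brownian path~\cite{follmer,gsv}, whose use in proving Gaussian inequalities is developed in~\cite{lehec}.

\section{An Entropy Inequality for Every Compressor}\label{sec:product}

Consider $m\ge2$ clients whose vectors scatter around a common center $G$.

\begin{theorem}[Product inequality]\label{thm:product}
Let $0<\rho<1$ and $G\sim\cN(0,\rho\,\mathbb{I}_d)$. Let $X_i=G+\sqrt{1-\rho}\,Z_i$, where the $Z_i$ are standard Gaussian vectors independent of each other and of $G$. For every measurable $f$ with finite range, the encodings $U_i=f(X_i)$ satisfy
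\begin{align}\label{eq:product}
H(U_1|G)\cdot H(U_2,\dots,U_m|U_1)\;\ge\;\frac{(m-1)(1-\rho)}{1+(m-1)\rho}\,H(U_1)^2 .
\end{align}
\end{theorem}

Take $m=2$ and $\rho=\cos\theta$. The strong data processing inequality gives $H(U_1|G)\ge(1-\rho)H(U_1)$, which is of order $\theta^2H(U_1)$. By~\eqref{eq:product}, a compressor that comes within a constant factor of this bound has $H(U_2|U_1)=\Omega(H(U_1))$. So an encoding cannot be very predictable both from the center and from another encoding. Since $H(U_1|G)\le H(U_2|U_1)$, we also get
\begin{align}\label{eq:tan}
H(U_2|U_1)\ge\tan(\theta/2)\,H(U_1).
\end{align}

The idea of the proof is as follows. If $H(U_1|G)$ is small, the encoding has small Fisher information about $G$. By a Cram\'er--Rao argument, useful estimates computed from it must fluctuate given $G$. Averaging the estimates of two clients then improves them, so the second encoding carries new information. The proof is in Appendix~\ref{app:product}.

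\section{Optimal Dependence on $\theta$}\label{sec:main}

The bound~\eqref{eq:tan} is not yet of the right order. To state the answer, let
\[
r\triangleq\min\{R,1\},\qquad \eta\triangleq\theta e^{R-r},\qquad
\psi(\eta)\triangleq\begin{cases}\eta\sqrt{\log(e/\eta)},&\eta\le1,\\ \log(e\eta),&\eta>1.\end{cases}
\]
Up to a constant, $\eta$ is the distance between the vectors divided by the resolution of a rate-$R$ quantizer.

\begin{theorem}[Cost of the second client]\label{thm:main}
There are universal constants $c,C>0$ such that, in the model~\eqref{eq:model}, for all $R>0$ and $0<\theta\le\pi/2$,
\[
c\,r\,\psi(\eta)\;\le\;\cL(R)\;\le\;C\,r\,\psi(\eta).
\]
The upper bound is attained when both clients time-share between one deterministic quantizer and sending nothing.
\end{theorem}

Proofs for this section are in Appendix~\ref{app:main}.

\subsection{A lower bound for every compressor}

Fix one compressor on $\R^d$, and let $U$ be its output on $X$. For $\phi\in\R$, let $U_\phi$ be the output of a separate run on $X_\phi\triangleq X\cos\phi+Z\sin\phi$. Write
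\[
I\triangleq I(U;X),\qquad N(\phi)\triangleq I-I(U;U_\phi).
\]
For a deterministic compressor, $I=H(U)$ and $N(\phi)=H(U_\phi|U)$.

\begin{theorem}[Lower bound]\label{thm:lower}
For every compressor on $\R^d$, every $\sigma\in(0,1]$ and every $0<\theta\le\sigma/4$,
\[
N(\theta)\;\ge\;\frac17\cdot\frac\theta\sigma\sqrt{\log\frac\sigma\theta}\;\Big(I-d\log\frac1\sigma\Big).
\]
In particular, for $\theta\le1/4$ and every measurable $f$ with finite range, in any dimension,
\[
H\big(f(Y)\,|\,f(X)\big)\;\ge\;\tfrac17\,\theta\sqrt{\log(1/\theta)}\;H\big(f(X)\big).
\]
\end{theorem}

The logarithm comes from applying the argument of Section~\ref{sec:product} at all the angles $\theta,2\theta,4\theta,\dots$. A compressor that is stable at angle $\theta$ is stable at each of them, and this forces a large Fisher information at each scale. The Fisher information at the coarse scales then strengthens the inequality at the finer ones.

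\subsection{NetQuant}

Algorithm~\ref{alg:net} rounds a block of $k$ coordinates to the nearest point of a net. Longer vectors are encoded block by block.

\begin{algorithm}[h]
\caption{NetQuant with block length $k$ and resolution $\sigma\in(0,1]$}\label{alg:net}
\begin{algorithmic}
\STATE \underline{\texttt{Init()}}
\STATE Fix a maximal set $\cC\subset\R^k$ whose pairwise distances are at least $\sigma\sqrt k$.
\STATE \underline{\texttt{Encode($x$)}}
\RETURN the point $f(x)\in\cC$ nearest to $x$, with ties broken by a fixed rule.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[NetQuant]\label{thm:net}
Let $(X,Y)$ follow~\eqref{eq:model} with $d=k$, and let $\kappa=2\sqrt k\,\theta/\sigma+(\theta/\sigma)^2$. Then $k\log(1/\sigma)\le H(f(X))<\infty$ and
\[
H\big(f(Y)\,|\,f(X)\big)\le\log(1+\kappa)+\kappa\log(1+1/\kappa)+k\log(1+6\kappa).
\]
\end{theorem}

For constant $\sigma$, the clients disagree on a block with probability $O(\theta\sqrt k)$. Each disagreement costs about $\log(1/\theta)$ to locate and $O(k)$ to correct. The cost per coordinate is therefore of order
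\[
\theta\Big(\frac{\log(1/\theta)}{\sqrt k}+\sqrt k\Big),
\]
which is smallest at $k\approx\log(1/\theta)$. Theorem~\ref{thm:lower} shows that no compressor, with or without a block structure, beats this balance by more than a constant factor.

\subsection{Comparison with the inner and outer bounds}

The block length of NetQuant grows as $\theta\to0$. Some growth is necessary, even for randomized compressors that are charged only their mutual information.

\begin{theorem}[Fixed dimension]\label{thm:fixed}
For fixed $d\ge1$ and $R>0$, we have $\cL_d(R)=\Theta(\theta\log(1/\theta))$ as $\theta\to0$. Consequently $\mu_d(R)<\sup_{d'}\mu_{d'}(R)$ for all sufficiently small $\theta$.
\end{theorem}

\begin{remark}[The outer bound]\label{rem:outer}\normalfont
The outer bound of~\cite{wo,ppm} is the supremum of $I(U;X)+I(V;Y)-I(U,V;X,Y)$ for scalar $X,Y$. It is taken subject to $I(U;X),I(V;Y)\le R$ and the Markov chains $U-X-Y$ and $X-Y-V$. Let $S=e^{2R}-1$, $U=\sqrt S X+\zeta$ and $V=\sqrt S Y+\zeta'$. Here $\zeta,\zeta'$ are jointly standard Gaussian with correlation $1-\theta$, independent of $(X,Y)$. This pair is feasible, with both rates equal to $R$, and
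\[
I(U,V;X,Y)=\frac12\log\Big(1+S\,\frac{1+\cos\theta}{2-\theta}\Big)+\frac12\log\Big(1+S\,\frac{1-\cos\theta}{\theta}\Big)=R+O(\theta).
\]
So the outer bound certifies a cost of only $O(\theta)$. By Theorem~\ref{thm:main}, it is not tight for small $\theta$.
\end{remark}

\section{Finite Alphabets}\label{sec:finite}

Now let the coordinate pairs $(X_i,Y_i)$ be i.i.d.\ on $\cX\times\cX$, where $\cX$ is finite. Let $X_i\sim P$ with $P$ of full support, and let
\[
\Pr[X_i=x,\ Y_i=y]=\delta\,w(x,y)\qquad\text{for }x\ne y,
\]
where the weights $w\ge0$ are fixed and $\delta\to0$. Define $\cL_d$ and $\cL$ as before.

A scalar quantizer is a partition $\cA$ of $\cX$. Let $H(\cA)$ be its entropy under $P$. Let $\mathrm{cut}(\cA)$ be the sum of $w(x,y)$ over the ordered pairs that $\cA$ separates. Let $K:[0,H(P)]\to\R$ be the lower convex envelope of the finitely many points $(H(\cA),\mathrm{cut}(\cA))$. It is piecewise linear and nondecreasing, with $K(0)=0$.

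\begin{theorem}[Finite alphabets]\label{thm:finite}
For $0<R<H(P)$, both $\cL(R)$ and $\cL_1(R)$ equal $(K(R)+o(1))\,\delta\log(1/\delta)$ as $\delta\to0$.
\end{theorem}

So over a finite alphabet, time-sharing between scalar quantizers is optimal to first order, in contrast with Theorem~\ref{thm:fixed}. The proof, in Appendix~\ref{app:finite}, again sums over dyadic noise levels. It shows that at most of these levels a stable compressor acts on a typical coordinate like a partition.

\section{Conclusion}

At a fixed rate, encodings of Gaussian vectors with dissimilarity $\Delta$ must differ by order $\sqrt{\Delta\log(1/\Delta)}$ of their entropy, and a simple block quantizer attains this. No choice of quantizer makes this disagreement proportional to $\Delta$. The statement is about the encodings, and it is not a lower bound on the error of general DME protocols.

Three questions remain open. We do not determine the leading constant in the Gaussian case. Our tight bounds assume equal rates. For a growing number of clients, Theorem~\ref{thm:product} gives a lower bound, but we do not prove a matching upper bound.

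\appendix

\section{Proofs for Section~\ref{sec:product}}\label{app:product}

Let $(B_s)_{0\le s\le1}$ be a standard Brownian motion in $\R^d$. The first lemma is standard~\cite{follmer,gsv}.

\begin{lemma}\label{lem:score}
Let $0<b\le1$, and let $W$ be finite-valued and depend on $(B_s)_{s\le b}$ only through $B_b$. For $s<b$ put $p_s(w|y)=\Pr[W=w\,|\,B_s=y]$, and define the score $v^W_s=\nabla_y\log p_s(W|B_s)$. Then
\[
v_s^W=\frac{\E[B_b-B_s\,|\,W,B_s]}{b-s},\qquad I(W;B_{s'})=\frac12\int_0^{s'}\E\norm{v^W_s}^2\,ds\quad\text{for }s'\le b .
\]
\end{lemma}
\begin{proof}
Discard values of $W$ of probability zero. Then $p_s(w|\cdot)$ is a positive Gaussian convolution, and differentiating the kernel gives the first identity. The process $p_s(w|B_s)$ is a bounded martingale with differential $\ip{\nabla p_s}{dB_s}$. We have $I(W;B_s)=H(W)+\E\sum_wp_s\log p_s$, so It\^o's formula gives the second identity for $s'<b$. The case $s'=b$ follows by martingale convergence.
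\end{proof}

Fix a compressor and let $U$ be its output on $X=B_1$. For $0\le s<1$ define
\[
v_s\triangleq v^U_s,\qquad J(s)\triangleq\E\norm{v_s}^2,\qquad \Phi(s)\triangleq\int_0^sJ^2,\qquad h(s)\triangleq I(U;X|B_s)=\frac12\int_s^1J .
\]
By Lemma~\ref{lem:score}, $J(s)\le d/(1-s)$ is finite. Note that $h(s)=I-I(U;B_s)$ is nonincreasing.

\begin{lemma}[Gain from additional clients]\label{lem:gain}
The function $J$ is nondecreasing, so $h(s)\ge\frac{1-s}2J(s)$. Let $0<\rho<1$, $G=B_\rho$, $X_1=B_1$, and $X_i=G+\sqrt{1-\rho}\,Z_i$ for $i\ge2$. Let $W=(U_1,\dots,U_m)$ collect the outputs of separate runs on $X_1,\dots,X_m$, with $U_1=U$. Then
\[
J(\rho)\,\big[I(W;G)-I(U;G)\big]\ge\frac{m-1}{2m}\,\Phi(\rho).
\]
\end{lemma}
\begin{proof}
Fix $s<\rho$. By Lemma~\ref{lem:score} and the Markov property,
\[
v_\rho=\E[X-B_\rho\,|\,U,B_\rho,B_s]/(1-\rho).
\]
Hence $\E[v_\rho|B_s,B_\rho]=0$. The Brownian bridge formula gives $\E[X-B_\rho|X,U,B_s]=\frac{1-\rho}{1-s}(X-B_s)$, so also $\E[v_\rho|U,B_s]=v_s$. This proves $J(s)\le J(\rho)$.

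Let $\bar v=\E[v_s|B_s,B_\rho]$ and $D=\E\norm{v_s-\bar v}^2$. The two identities and Cauchy--Schwarz give
\begin{align}\label{eq:cr}
J(s)=\E\ip{v_s}{v_\rho}=\E\ip{v_s-\bar v}{v_\rho}\le\sqrt{D\,J(\rho)} .
\end{align}

Next apply Lemma~\ref{lem:score} with $b=\rho$ to $W$ and to each $U_i$. It shows that $v_s^{U_i}=\E[v^W_s|U_i,B_s]$, and therefore $\E\ip{v^W_s}{v_s^{U_i}}=J(s)$. Given $(B_s,B_\rho)$, the vectors $v_s^{U_i}$ are independent copies of $v_s$. Their average $a$ thus satisfies $\E\norm a^2=J(s)-\frac{m-1}mD$. It follows that
\[
\E\norm{v_s^W}^2\ge2\,\E\ip{v^W_s}{a}-\E\norm a^2=J(s)+\frac{m-1}{m}D .
\]
Subtract $J(s)$, multiply by $J(\rho)/2$, use~\eqref{eq:cr}, and integrate over $s\in[0,\rho]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:product}}
Write $h=H(U_1|G)=h(\rho)$ and $\iota=I(U_1;G)$, so that $h+\iota=H(U_1)$. The $U_i$ are independent given $G$, and hence
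\[
H(U_2,\dots,U_m|U_1)=(m-1)h+\big[I(W;G)-\iota\big].
\]
By Cauchy--Schwarz, $\Phi(\rho)\ge4\iota^2/\rho$. Lemma~\ref{lem:gain} then gives $h\,[I(W;G)-\iota]\ge\frac{(m-1)(1-\rho)}{m\rho}\iota^2$. Using Cauchy--Schwarz once more,
\[
h\cdot H(U_2,\dots,U_m|U_1)\ge(m-1)\Big(h^2+\frac{1-\rho}{m\rho}\,\iota^2\Big)\ge\frac{(m-1)(h+\iota)^2}{1+m\rho/(1-\rho)},
\]
which is~\eqref{eq:product}.\qed

\section{Proofs for Section~\ref{sec:main}}\label{app:main}

We use the elementary inequality
\begin{align}\label{eq:tri}
I(A;A')+I(A;A'')\le I(A';A'')+I(A;A',A''),
\end{align}
whose two sides differ by $I(A';A''|A)$.

\begin{lemma}\label{lem:sub}
\emph{(a)} The function $N$ is even, and $N(\phi+\phi')\le N(\phi)+N(\phi')$.

\emph{(b)} Let $0\le\lambda\le1$. If every compressor on $\R^d$ satisfies $N(2\theta)\ge\lambda(I-R_0d)$, then $\cL_d(R)\ge\frac\lambda2(R-R_0)$.
\end{lemma}
\begin{proof}
The process $(X_\phi)$ is stationary and reversible, so $N$ is even. Apply~\eqref{eq:tri} to three separate runs $A=U_\phi$, $A'=U$ and $A''=U_{\phi+\phi'}$. Data processing gives $I(A;A',A'')\le I$, and (a) follows.

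For (b), fix the seed and apply~\eqref{eq:tri} to $A=V$, $A'=U$ and $A''=U_{2\theta}$. Since $Y=X_\theta$, we get
\[
I(U;X)+I(V;Y)-2I(U;V)\ge N(2\theta).
\]
Average over the seed and put $\bar I=I(U;X|Q)\le Rd$. Then
\[
2\big(Rd-I(U;V|Q)\big)\ge(Rd-\bar I)+\lambda(\bar I-R_0d)\ge\lambda(R-R_0)d.\qedhere
\]
\end{proof}

\begin{lemma}[Summing over scales]\label{lem:scales}
Let $\gamma=N(\theta)/\theta$. If $k\ge1$ is an integer with $2^k\theta\le1$, then $\gamma^2\ge\frac k{53}\,\Phi(\cos(2^k\theta))$.
\end{lemma}
\begin{proof}
Let $0<\phi\le1$, and use Lemma~\ref{lem:gain} with $m=2$ and $\rho=\cos\phi$. The pair $(X_1,X_2)$ has the law of $(X,X_\phi)$. By conditional independence, $I(U_1;U_2)=2I(U;G)-I(W;G)$. Therefore $N(\phi)=h(\rho)+[I(W;G)-I(U;G)]$, a sum of two nonnegative terms. Lemma~\ref{lem:gain} and the inequality $(a+b)^2\ge4ab$ now give
\begin{align}\label{eq:three}
N(\phi)\ge h(\rho),\qquad J(\rho)N(\phi)\ge\tfrac14\Phi(\rho),\qquad N(\phi)^2\ge\tfrac{1-\rho}2\,\Phi(\rho).
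\end{align}

For $0\le j\le k$ let $\theta_j=2^j\theta$, $\rho_j=\cos\theta_j$ and $\Phi_j=\Phi(\rho_j)$. Then $\Phi_0\ge\dots\ge\Phi_k$, and we may assume $\Phi_k>0$. Since $1-\cos\theta\ge0.4\,\theta^2$, the third inequality in~\eqref{eq:three} gives $\Phi_0\le5\gamma^2$.

By Lemma~\ref{lem:sub}(a), $N(\theta_j)\le\gamma\theta_j$. So the second inequality gives $J(\rho_j)\ge\Phi_j/(4\gamma\theta_j)$. For $j\ge1$, Taylor's theorem gives $\rho_{j-1}-\rho_j\ge\frac38\theta_j^2-\frac1{24}\theta_j^4\ge\theta_j^2/3$. As $J$ is nondecreasing,
\[
\Phi_{j-1}-\Phi_j\ge(\rho_{j-1}-\rho_j)J(\rho_j)^2\ge\frac{\Phi_j^2}{48\gamma^2}.
\]
Put $y_j=\Phi_j/(48\gamma^2)\le5/48$. Then $y_{j-1}\ge y_j(1+y_j)$, and hence
\[
\frac1{y_j}-\frac1{y_{j-1}}\ge\frac1{1+y_j}\ge\frac{48}{53}.
\]
Summing over $j=1,\dots,k$ gives $1/y_k\ge48k/53$, which is the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
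Keep the notation of the last proof, and take $k=\lfloor\frac12\log_2(\sigma/\theta)\rfloor\ge1$. Then $\theta_k\le2^{-k}\sigma\le\sigma/(2\sqrt k)$, and so $\rho_k\ge1-\sigma^2$. Split the information as
\[
I=I(U;B_{1-\sigma^2})+\frac12\int_{1-\sigma^2}^{\rho_k}J+h(\rho_k).
\]
The first term is at most $I(X;B_{1-\sigma^2})=d\log(1/\sigma)$. By Cauchy--Schwarz and Lemma~\ref{lem:scales}, the second is at most $\frac\sigma2\sqrt{\Phi_k}\le\frac{\gamma\sigma}2\sqrt{53/k}$. By~\eqref{eq:three}, the third is at most $N(\theta_k)\le\gamma\theta_k$. Therefore
\[
I-d\log\frac1\sigma\le\frac{\sqrt{53}+1}{2\sqrt k}\cdot\frac{\sigma}{\theta}\,N(\theta).
\]
Finally, $k\ge\frac14\log_2(\sigma/\theta)\ge0.36\log(\sigma/\theta)$ and $(\sqrt{53}+1)/1.2<7$.\qed

\subsection{Proof of Theorem~\ref{thm:net}}
Let $a=\sigma\sqrt k$. By maximality of $\cC$, we have $\norm{x-f(x)}\le a$ for all $x$. The Gaussian rate--distortion bound then gives $H(f(X))\ge k\log(1/\sigma)$. The entropy is finite because $f(X)$ has Gaussian tails and the number of points of $\cC$ in a ball is polynomial in its radius.

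Let $\varphi$ be the standard Gaussian density, and let $\Gamma(A)=\int_{\partial A}\varphi$ be the Gaussian surface area. Ledoux's inequality~\cite{ledoux} states that
\[
\Pr[X\in A,\ X_\theta\notin A]\le\frac{\theta}{\sqrt{2\pi}}\,\Gamma(A)
\]
for $0\le\theta\le\pi/2$ and every set $A$ with piecewise smooth boundary. The Voronoi cell $A_z$ of $z\in\cC$ is a polytope that contains the ball of radius $a/2$ around $z$. So $\ip{x-z}{\nu}\ge a/2$ on its boundary, where $\nu$ is the outer normal. By the divergence theorem,
\[
\frac a2\,\Gamma(A_z)\le\int_{A_z}\big(k-\ip{x-z}{x}\big)\varphi(x)\,dx\le\int_{A_z}(k+a\norm x)\varphi(x)\,dx .
\]
Summing over $z$ gives $\sum_z\Gamma(A_z)\le\frac2a(k+a\sqrt k)\le4\sqrt k/\sigma$. Hence $\Pr[f(X)\ne f(Y)]\le2\sqrt k\,\theta/\sigma$.

Let $M=\lceil\norm{X-Y}/a\rceil$ if $f(X)\ne f(Y)$, and $M=0$ otherwise. Since $\lceil u\rceil\le1+u^2$ and $\E\norm{X-Y}^2\le k\theta^2$, we have $\E M\le\kappa$. The geometric law maximizes entropy for a given mean, so
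\[
H(M)\le\log(1+\kappa)+\kappa\log(1+1/\kappa).
\]
If $M\ge1$, then $f(Y)$ lies within distance $(M+2)a$ of $f(X)$. By a volume count, at most $(2M+5)^k\le(1+6M)^k$ points of $\cC$ do so. Jensen's inequality gives $H(f(Y)|f(X),M)\le k\log(1+6\kappa)$. Adding $H(M)$ completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:main}}
\emph{Lower bound.} First let $\eta\le1/8$. Apply Theorem~\ref{thm:lower} at angle $2\theta$ with $\sigma=e^{r-R}$, and then Lemma~\ref{lem:sub}(b) with $R_0=R-r$. For every $d$ this gives
\[
\cL_d(R)\ge\tfrac17\,r\,\eta\sqrt{\log(1/(2\eta))}\ge c\,r\,\psi(\eta).
\]
Now let $\eta>1/8$. The conditional entropy power inequality gives
\[
I(U;V|Q)\le I(U,Q;Y)\le-\tfrac d2\log(\sin^2\theta+e^{-2R}\cos^2\theta).
\]
We have $e^{2R}-1\ge2re^{2(R-r)}$ and $\sin\theta\ge2\theta/\pi$. Using these and the concavity of the logarithm,
\[
\cL_d(R)\ge\tfrac12\log\big(1+(e^{2R}-1)\sin^2\theta\big)\ge\tfrac r2\log(1+0.8\,\eta^2)\ge c\,r\,\psi(\eta).
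\]

\emph{Upper bound.} Use NetQuant with $\sigma=e^{-\max\{R,1\}}$, so that $\theta/\sigma=e\eta$. The seed tells both clients to apply $f$ with probability $Rk/H(f(X))\le r$, and otherwise to send nothing. Both rates equal $R$, and
\begin{align}\label{eq:ts}
\cL_k(R)\le\frac rk\,H\big(f(Y)|f(X)\big).
\end{align}
If $\eta\ge1$, take $k=1$. Then $\kappa\le13\eta^2$, and Theorem~\ref{thm:net} bounds~\eqref{eq:ts} by $Cr\log(e\eta)$. If $\eta<1$, take $k=\lceil\log(e/\eta)\rceil$. Then $\eta\le\kappa\le13\eta\sqrt k$, so $\log(1+1/\kappa)\le k$. Theorem~\ref{thm:net} now bounds~\eqref{eq:ts} by $8r\kappa\le Cr\psi(\eta)$.\qed

\subsection{Proof of Theorem~\ref{thm:fixed}}
The bound $\cL_d\le\cL_1=O(\theta\log(1/\theta))$ follows from~\eqref{eq:ts} with $k=1$. For the lower bound we need an isoperimetric inequality for nearly deterministic compressors. Let $U'$ be the output of a second run on the same input $X$, so that $I(U';X|U)=N(0)$.

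\begin{lemma}\label{lem:iso}
For every compressor on $\R^d$ and every $0<t\le1$,
\[
h(1-t)\ge\frac{\sqrt t}{54}\Big(\frac{I(U;B_{3/4})}{d}\Big)^2-\sqrt{2I(U';X|U)} .
\]
\end{lemma}
\begin{proof}
Let $\pi$ be the law of $X$ and $\pi_u$ its law given $U=u$. Put $q_u=d\pi_u/d\pi$, $\tau_u=\TV(\pi_u,\pi)$ and $\tau=\E\tau_U$.

We first bound $\tau$ from below. Given $(U,X)$, draw a bit $\xi$ that equals $1$ with probability $(1-1/q_U(X))_+$. Then $\Pr[\xi=1|U]=\tau_U$. The information $I(U,\xi;B_{3/4})$ is the expected divergence of the law of $B_{3/4}$ given $(U,\xi)$ from its marginal law. We bound this divergence in the two cases.

When $\xi=0$, the conditional density of $X$ with respect to $\pi$ is at most $1/(1-\tau_U)$. By data processing, this case contributes at most $\E[(1-\tau_U)\log\frac1{1-\tau_U}]\le\tau$. When $\xi=1$, use convexity of divergence. The law of $B_{3/4}$ given $X$ has divergence at most $\frac12\norm X^2+d\log2$ from the marginal. Since $\E\norm X^4\le3d^2$, Cauchy--Schwarz yields
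\begin{align}\label{eq:tau}
I(U;B_{3/4})\le\tau+\tau d\log2+\tfrac12\sqrt{3\tau}\,d\le3d\sqrt\tau .
\end{align}

Next let $T(\phi)=\E\,\TV(\pi_U,\pi_{U_\phi})$. It is subadditive by the triangle inequality. By independence and convexity, $T(\pi/2)\ge\tau$. Hence $T(\frac\pi{2n})\ge\tau/n$ for every integer $n\ge1$. Comparing both $\pi_U$ and $\pi_{U'}$ with the law of $X$ given $(U,U')$, Pinsker's inequality gives $T(0)\le\sqrt{2I(U';X|U)}$.

In the setting of Lemma~\ref{lem:gain} with $\rho=\cos\phi$, the quantity $h(\rho)$ is the divergence of the law of $(G,X_1,U_1)$ from that of $(G,X_1,U_2)$. Consider $g(x,u)=\E[\TV(\pi_u,\pi_{U'})|X=x]\in[0,1]$. Its mean is $T(0)$ under the first law and $T(\phi)$ under the second. The Donsker--Varadhan inequality for $-g$, together with $e^{-g}\le1-g/2$, gives
\[
h(\cos\phi)\ge\tfrac12T(\phi)-T(0).
\]
Take $\phi=\frac\pi{2n}$ with $n=\lceil\pi/\sqrt{8t}\,\rceil$. Then $2\le n\le3/\sqrt t$ and $\cos\phi\ge1-t$. So $h(1-t)\ge\tau\sqrt t/6-T(0)$, and~\eqref{eq:tau} finishes the proof.
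\end{proof}

Let $\ell=\log(1/\theta)$ and $\gamma=N(\theta)/\theta$, with $\theta$ small in terms of $d$ and $R$. We claim that $I\ge Rd/2$ implies $\gamma\ge c'\ell I$, where $c'=c'(d,R)>0$. Then every compressor satisfies $N(\theta)\ge c'\theta\ell\,(I-Rd/2)$. Applying this at angle $2\theta$, the theorem follows from Lemma~\ref{lem:sub}(b).

To prove the claim we may assume $\gamma\le\ell I$. Choose an integer multiple $\phi$ of $\theta$ in $[\frac1{4\ell},\frac1{2\ell}]$. By~\eqref{eq:three} and subadditivity, $h(\cos\phi)\le\gamma\phi\le I/2$. Since $1-\cos\phi\ge\ell^{-3}$,
\[
I/2\le I(U;B_{1-\ell^{-3}})\le\tfrac{3d}2\log\ell .
\]
In particular $\gamma\le3d\ell\log\ell$.

Let $\iota_j=I(U;B_{1-4^{-j-1}}|B_{1-4^{-j}})$ for $j\ge0$. The terms with $4^{-j}\ge\ell^{-3}$ sum to at least $I/2$. As $\sum_j2^{-j/2}<4$, one of them satisfies $\iota_j\ge2^{-j/2}I/8$. Given $B_{1-4^{-j}}$, the rest of the path is a rescaled standard Brownian motion, and $U$ is the output of a compressor on its endpoint. Apply Lemma~\ref{lem:iso} conditionally, and average using Jensen's inequality. Note that
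\[
I(U';X|U,B_{1-4^{-j}})\le N(0)\le2N(\theta)=2\gamma\theta .
\]
For all $t\le\ell^{-3}$ we obtain
\[
h(1-t)\ge\frac{2^j\sqrt t}{54}\Big(\frac{\iota_j}d\Big)^2-2\sqrt{\gamma\theta}\ge\alpha\sqrt t-2\sqrt{\gamma\theta},\qquad\alpha\triangleq\frac{(I/d)^2}{3456}.
\]

Let $k=\lfloor\frac12\log_2(1/\theta)\rfloor$ and $\rho_k=\cos(2^k\theta)$. Then $1-\rho_k\le\theta$ and $h(\rho_k)\le\gamma\sqrt\theta$. Put $F(t)=J(1-t)$ for $1-\rho_k\le t\le1$, and $F(t)=0$ otherwise. For $\sqrt\theta\le t\le\ell^{-3}$,
\[
\int_0^tF=2\big(h(1-t)-h(\rho_k)\big)\ge2\alpha\sqrt t-4\sqrt{\gamma\theta}-2\gamma\sqrt\theta\ge\alpha\sqrt t .
\]
The last step holds for small $\theta$ because $\sqrt t\ge\theta^{1/4}$, $\alpha$ is bounded below, and $\gamma\le3d\ell\log\ell$. Hardy's inequality $\int_0^\infty(\frac1t\int_0^tF)^2dt\le4\int_0^\infty F^2$ now gives
\[
\Phi(\rho_k)=\int_0^\infty F^2\ge\frac{\alpha^2}4\Big(\frac\ell2-3\log\ell\Big)\ge\frac{\alpha^2\ell}{10}.
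\]
By Lemma~\ref{lem:scales}, $\gamma=\Omega(\alpha\ell)$. Since $\alpha\ge RI/(6912\,d)$, the claim follows.\qed

\section{Proofs for Section~\ref{sec:finite}}\label{app:finite}

\subsection{Proof of Theorem~\ref{thm:finite}}
Let $\ell=\log(1/\delta)$. All $O(\cdot)$ and $o(1)$ terms below are uniform in the dimension and the compressor. For an unordered pair $e=\{x,x'\}$ of distinct letters put $w_e=w(x,x')+w(x',x)$, and call $e$ an \emph{edge} if $w_e>0$.

\emph{Upper bound.} Suppose both clients apply a partition $\cA$. Their entropies are $H(\cA)+O(\delta)$, and their mutual information is $H(\cA)-\mathrm{cut}(\cA)\,\delta\ell+O(\delta)$. Let the seed choose a partition with expected entropy $R$ and expected cut $K(R)$. To meet both rate constraints, let it also silence the clients with probability $O(\delta)$. This gives $\cL\le\cL_1\le K(R)\delta\ell+O(\delta)$.

\emph{Setup for the lower bound.} We may assume that an edge exists. In one coordinate, draw two independent samples from the law of $X_i$ given $Y_i$. For $e=\{x,x'\}$, let $\lambda_e$ be the probability that they equal $(x,x')$ in that order. Then $\lambda_e=\delta w_e+O(\delta^2)$. Let $n=\log_2(1/\delta)+O(1)$ be the largest integer with $2^n\sum_{e\ni x}\lambda_e\le P(x)$ for all $x$.

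For $0\le j\le n$ define a random set $S^j_i$. Given $X_i=x$, it equals the pair $e\ni x$ with probability $2^j\lambda_e/P(x)$, and otherwise it equals $\{x\}$. Then $\Pr[S_i^j=e]=2^{j+1}\lambda_e$, and given $S^j_i$ the letter $X_i$ is uniform on it. Couple these sets into a Markov chain $X_i\to S_i^0\to\dots\to S_i^n$, in which each step keeps pairs unchanged and may enlarge a singleton. Do this independently in the $d$ coordinates.

List the elements of each $S_i^j$ in uniformly random order, repeating a singleton. This gives two vectors $(X^-,X^+)$, which we call a \emph{level-$j$ pair}. In each coordinate its marginals are $P$, and $(x,x')$ has probability $2^j\lambda_e$. Fix a compressor with output $U$ on $X$, and let $I=I(U;X)$. Put $N_j=I-I(U^-;U^+)\ge0$, where $U^\pm$ are its outputs on a level-$j$ pair. We will prove
\begin{align}\label{eq:goal}
N_0\ge2\delta\ell d\,\big(K(I/d)-o(1)\big).
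\end{align}

This suffices. A level-$0$ pair has the law of two independent samples of $X$ given $Y$. So~\eqref{eq:tri} gives $I(U;X)+I(V;Y)-2I(U;V)\ge N_0$. Average over the seed as in Lemma~\ref{lem:sub}(b), using the convexity of $K$. With $\bar R=I(U;X|Q)/d\le R$, we get
\[
R-\frac{I(U;V|Q)}d\ge\frac{R-\bar R}2+\delta\ell\big(K(\bar R)-o(1)\big)\ge\delta\ell\big(K(R)-o(1)\big),
\]
because $K$ is Lipschitz. In proving~\eqref{eq:goal} we may assume $N_0=O(\delta\ell d)$.

\emph{Step 1: each level contributes.} Let $(X^-,X^+)$ be built from $S^j$, with $j\ge1$. Both $(X,X^-)$ and $(X,X^+)$ have the law of a level-$(j-1)$ pair. Apply~\eqref{eq:tri} to $U,U^-,U^+$, and use $I(U;U^-,U^+)\le I(U;S^j)$. This gives
\begin{align}\label{eq:mid}
2N_{j-1}\ge N_j+I(U;X|S^j).
\end{align}
In particular $N_j\le2^jN_0$.

Let $W_{ij}$ be the random channel from $X_i$ to $U$ obtained by conditioning on $S^j_{-i}$, the sets at all coordinates other than $i$. For a channel $W$, let $I_P(W)$ be its mutual information when the input has law $P$. Let $I_e(W)$ be its mutual information when the input is uniform on $e$. Put $a_e(i,j)=\E I_e(W_{ij})\in[0,\log2]$. By data processing it is nonincreasing in $j$. The coordinates of $X$ are independent given $S^j$, so
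\[
I(U;X|S^j)\ge\sum_iI(U;X_i|S^j)=\sum_i\sum_e2^{j+1}\lambda_e\,a_e(i,j).
\]

Let $g=\lceil2\log_2\ell\rceil$, and let $W=W_{ij}$ for uniformly random $1\le i\le d$ and $1\le j\le n-g$. Divide~\eqref{eq:mid} by $2^j$ and sum over these $j$ to get
\begin{align}\label{eq:sum}
N_0\ge(2-o(1))\,\frac{\delta\ell d}{\log2}\;\E\sum_ew_eI_e(W).
\end{align}
By independence of the coordinates, for $j\le n-g$ we also have
\[
\sum_iI(U;X_i|S^j_{-i})\ge\sum_iI(U;S_i^j|S^j_{-i})\ge I(U;S^j)\ge I-H(X|S^j)\ge I-2^{-g}d .
\]
Hence
\begin{align}\label{eq:info}
\E I_P(W)\ge I/d-o(1).
\end{align}

\emph{Step 2: on each edge, $W$ is nearly noiseless or nearly useless.} Fix an edge $e$ and label its letters $\pm1$. Feed a uniform sign to a channel $W$, let $\beta$ be the posterior mean of the sign, and put $\chi_e(W)=\E\beta^2$. Given the sign $\pm1$, the mean of $\beta$ is $\pm\chi_e$. So if $\beta'$ comes from an independent use of $W$ on the same input, then
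\begin{align}\label{eq:chi}
\E(\beta-\beta')^2=2\chi_e(1-\chi_e).
\end{align}

Fix $1\le j\le n-g$. Let $X'$ be a conditionally independent copy of $X$ given $S^j$, and let $U'$ be its encoding. Then $(X,X')$ has the law of a level-$(j-1)$ pair. Put $T_i=(S^j_{<i},S^{j+g}_{-i})$. Let $F_i$ be the event that $S_i^{j+g}=e$ and $S_i^j$ is a singleton. It has probability $2(2^{j+g}-2^j)\lambda_e$. Given $F_i$, the letter $X_i=X'_i$ is uniform on $e$, and the other coordinates keep their law. Let $b_{ij}$ be the value of $I(U';X_i|U,T_i)$ under the law conditioned on $F_i$. By data processing and the chain rule,
\begin{align*}
N_{j-1}=I(U';X'|U)\ge I(U';S^j|U,S^{j+g})
&=\sum_iI(U';S^j_i|U,T_i,S_i^{j+g})\\
&\ge2(2^{j+g}-2^j)\lambda_e\sum_ib_{ij}.
\end{align*}
In the last step we also conditioned on whether $S^j_i$ is a singleton, which is a function of $S^j_i$, and kept only the event $F_i$. Since $N_{j-1}=O(2^j\delta\ell d)$, the average of $b_{ij}$ over $i$ is $O(\ell2^{-g})=o(1)$.

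Continue to condition on $F_i$. Consider the posterior means of the sign $X_i$ given each of
\[
(U,S^j_{-i},T_i),\quad(U,T_i),\quad(U,U',T_i),\quad(U',T_i),\quad(U',S^j_{-i},T_i).
\]
The first and the last are $\beta$ and $\beta'$ for the channel $W_{ij}$. In each consecutive pair, one conditioning refines the other. By Pinsker's inequality, the mean squared difference of the two posterior means is at most twice the gain in information about $X_i$. For the two outer steps the gain is at most $a_e(i,j)-a_e(i,j+g)$. For the two inner steps it is $b_{ij}$, by the symmetry between $U$ and $U'$. With~\eqref{eq:chi} and Cauchy--Schwarz, this gives
\[
\E\big[\chi_e(W_{ij})(1-\chi_e(W_{ij}))\big]\le8\big(a_e(i,j)-a_e(i,j+g)+b_{ij}\big).
\]
Averaged over $j$, the differences telescope to at most $g\log2/(n-g)=o(1)$. By Markov's inequality there is $\varepsilon=o(1)$ such that, with probability $1-o(1)$, every edge has $\chi_e(W)\le\varepsilon$ or $\chi_e(W)\ge1-\varepsilon$.

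\emph{Step 3: rounding to a partition.} Take such a channel $W$. Let $\cA$ be the partition of $\cX$ into the connected components formed by the edges with $\chi_e\le\varepsilon$. The total variation distance between the two output laws on an edge is $\E|\beta|$, which lies in $[\chi_e,\sqrt{\chi_e}]$.

Within a component, all output laws are therefore within $|\cX|\sqrt\varepsilon$ of each other. So, given the component of the input, observing the output moves the law of the input by at most $|\cX|\sqrt\varepsilon$ in expected total variation. Entropy is uniformly continuous on distributions over $\cX$, and hence $I_P(W)\le H(\cA)+o(1)$.

Every edge cut by $\cA$ has $\chi_e\ge1-\varepsilon$. Its sign can be guessed from the output with error at most $\varepsilon/2$, so $I_e(W)\ge\log2-o(1)$ by Fano's inequality. As $K$ is nondecreasing and Lipschitz,
\[
\sum_ew_eI_e(W)\ge\mathrm{cut}(\cA)\log2-o(1)\ge K(H(\cA))\log2-o(1)\ge K(I_P(W))\log2-o(1).
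\]
Take expectations; the exceptional channels contribute $o(1)$ because $K$ is bounded. Jensen's inequality and~\eqref{eq:info} give $\E\sum_ew_eI_e(W)\ge K(I/d)\log2-o(1)$. Substituting this into~\eqref{eq:sum} proves~\eqref{eq:goal}.\qed

\end{document}
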